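# Multivariate self-normalized sums and quasi-empirical likelihood: a short proof of the exponential bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the exponential bounds of Bertail, Gautherat & Harari-Kermadec for self-normalized sums of i.i.d. random vectors that are either symmetric, or centered with nonsingular variance and finite kurtosis. In the second case, numerator and denominator are placed in one bordered matrix, and a single Chernoff argument replaces both the symmetrization and the control of the smallest eigenvalue. The one trace lemma needed is proved by Taylor's formula. The resulting inequality has better constants. It implies the original bounds, except in two degenerate situations where the printed statement admits counterexamples.

## 1 Introduction

Let $Z_1,\dots,Z_n$ be i.i.d. centered vectors in $\mathbb R^q$, with empirical mean $\overline Z_n$ and empirical second moment matrix $S_n^2$. The squared self-normalized sum $T_n=n\overline Z_n'S_n^{-2}\overline Z_n$ is the uncentered form of Hotelling's statistic. An explicit bound on its tail gives confidence regions with a guaranteed level at finite $n$, in particular for quasi-empirical likelihood.

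For symmetric laws, such bounds go back to Hoeffding (1963), Efron (1969) and Eaton & Efron (1970), and Pinelis (1994) obtained a comparison with the $\chi^2_q$ tail. Without symmetry, precise moderate deviation results are now available (Jing, Liu, Wang & Zhou, 2026; Liu, Shao, Shi & Xu, 2026). Our subject is the fully explicit inequality in Theorem 4 of Bertail, Gautherat & Harari-Kermadec (2005), hereafter BGH; see also their 2008 article. It depends on the law only through its kurtosis.

The proof of BGH has two halves. The first bounds a version of $T_n$ whose denominator is enlarged by the true variance. It uses an independent copy of the sample, the symmetric case, and an extension of a lemma of Panchenko (2003). The second removes the enlargement by bounding the smallest eigenvalue of $S_n^2$, through truncation, a covering of the sphere and an optimization in three parameters.

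The shortest route we can assemble from later work replaces the second half by a modern lower tail bound. One may use the PAC-Bayesian method (Oliveira, 2013), with different constants, or the matrix Laplace transform, which usually rests on the Golden–Thompson inequality (Ahlswede & Winter, 2002) or on Lieb's concavity theorem (Tropp, 2012). Either way, the first half is still needed.

The purpose of this paper is to avoid the splitting altogether. When $T_n\ge u$, the matrix
$$\begin{pmatrix}-u&\sum_i Z_i'\\ \sum_i Z_i&-\sum_i Z_iZ_i'\end{pmatrix}$$
has a nonnegative eigenvalue. Apart from its constant corner, it is a sum of i.i.d. matrices which are bounded from above, however large the $Z_i$ may be. Chernoff's method therefore applies directly. Moreover, each summand satisfies a quadratic inequality, so that calculus in one variable can replace the theorems of Golden–Thompson and Lieb. We have not found this argument in the literature.

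Part 2 fixes the notations and recalls the bounds of BGH. Part 3 states our results, and Part 4 compares the two approaches. The proof of the main theorem is in the appendix.

## 2 Self-normalized sums

### 2.1 Notations: projection and quadratic representation

A prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Put
$$M=\sum_{i=1}^nZ_i=n\overline Z_n,\qquad V=\sum_{i=1}^nZ_iZ_i'=nS_n^2,\qquad T_n=M'V^{-1}M,$$
with the Moore–Penrose inverse if $V$ is singular.

Let $\mathbf Z$ be the $n\times q$ matrix with rows $Z_i'$, let $P$ be the orthogonal projection onto its column space, and let $\mathbf 1=(1,\dots,1)'\in\mathbb R^n$. Since $2\lambda'M-\lambda'V\lambda=n-\|\mathbf 1-\mathbf Z\lambda\|^2$, least squares gives
$$T_n=\|P\mathbf 1\|^2=\max_{\lambda\in\mathbb R^q}\{2\lambda'M-\lambda'V\lambda\}.\tag{1}$$

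When $S^2=EZ_1Z_1'$ is of rank $q$, the kurtosis is $\gamma_4=E\|S^{-1}Z_1\|^4\ge1$. BGH denote it by $\tilde\gamma_4$.

### 2.2 The original bounds

Theorem 4 of BGH makes three assertions for $n>q$. The first is inequality (3) below, for symmetric laws. The second concerns centered laws with $\gamma_4<\infty$ (the centering is implicit in their statement). It reads
$$\Pr(T_n\ge u)\le\inf_{a>1}\left\{2q\,e^{1-\frac{u}{2q(1+a)}}+D\,e^{-\frac{n}{\gamma_4(q+1)}\left(1-\frac1a\right)^2}\right\},\tag{2}$$
and is given with two prefactors $D$, namely
$$D_1=C(q)\,n^{3\tilde q}\,\gamma_4^{-\tilde q}\ \le\ D_2=C(q)\,n^{3\tilde q}.$$
Here
$$\tilde q=\frac{q-1}{q+1},\qquad C(q)=\frac{(2e\pi)^{2\tilde q}(q+1)}{2^{2/(q+1)}(q-1)^{3\tilde q}},\qquad C(1)=1.$$
BGH also record numerical upper estimates of $C(q)$, which we do not need since they only weaken (2). The third assertion is that $\Pr(T_n\ge u)=0$ for $u\ge nq$.

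## 3 Exponential bounds for self-normalized sums and confidence regions

**Theorem 1** *Let $Z_1,\dots,Z_n$ be i.i.d. in $\mathbb R^q$ and let $u>0$.*

**a)** *If $Z_1$ is symmetric, then, with no moment condition,*
$$\Pr(T_n\ge u)\le 2q\,e^{-\frac u{2q}}.\tag{3}$$

**b)** *If $EZ_1=0$, $S^2$ is of rank $q$ and $\gamma_4<\infty$, then for every $a>1$,*
$$\Pr(T_n\ge u)\le(q+1)\,e^{-\frac{u}{2q(1+a)}}+q\,e^{-\frac{n}{2\gamma_4}\left(1-\frac1a\right)^2}.\tag{4}$$
*We also have the Bernstein-type bound*
$$\Pr(T_n\ge u)\le(q+1)\exp\left(-\frac{u}{4q+2\gamma_4u/n}\right).\tag{5}$$

**c)** *Under the assumptions of b) and for $n>q$, inequality (2) holds with $D=q^{2/(q+1)}$, which is less than $2$, and with $D=D_2$. It holds with $D=D_1$ if $q=1$, or if $\gamma_4\le72n^3/q^2$, or if $D_1\ge1.005$.*

*Finally, for any law, $\Pr(T_n\ge u)=0$ when $u>n$.*

The proof is in Appendices A.1 and A.2. Compared with (2), inequality (4) has no polynomial factor in $n$, and $q+1$ is replaced by $2$ in its second exponent.

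Theorem 1 contains the three assertions of BGH, except for the endpoint $q=1$, $u=n$ of the third and for the proviso on $D_1$. In both places the printed statement needs a correction.

**Proposition 1** *(i) For $q=1$ and Rademacher variables, $\Pr(T_n\ge n)=2^{1-n}>0$.*

*(ii) For every $q\ge2$ and $0<\kappa<1$, there are $n>q$ and a law satisfying the assumptions of b) such that $D_1=\kappa$ and (2) fails with $D=D_1$ at $u=n$.*

**Remark 1** *For $q\ge2$, the form with $D_1$ is thus true when $D_1\ge1.005$ and false in general when $D_1<1$. We make no claim when $1\le D_1<1.005$ and $\gamma_4>72n^3/q^2$; the right side of (2) then exceeds $0.995$. The failure can be traced to step iii) of the proof of Lemma 2 in BGH, where a covering number is bounded by a quantity that may be smaller than one.*

We now apply the theorem to quasi-empirical likelihood. For $0<\varepsilon<1$, let
$$K_\varepsilon(x)=\varepsilon x^2/2+(1-\varepsilon)(-x-\log(1-x))$$
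for $x<1$, and $K_\varepsilon(x)=+\infty$ otherwise. Let $K_1(x)=x^2/2$. Given i.i.d. observations $X_i$ and an estimating function $f$ with values in $\mathbb R^q$, the statistic of BGH is, in dual form,
$$\beta_n(\theta)=\sup_{\lambda\in\mathbb R^q}\sum_{i=1}^n\left\{-\lambda'f(X_i,\theta)-K_\varepsilon(\lambda'f(X_i,\theta))\right\}.$$

**Corollary 1** *Let $0<\varepsilon\le1$, and suppose that $Z_i=f(X_i,\theta)$ satisfies the assumptions of Theorem 1 b). For every $\eta>0$,*
$$\Pr(\beta_n(\theta)\ge\eta)\le\Pr(T_n\ge2\varepsilon\eta).$$
*In particular, let $0<\alpha<1$ and $\ell=\log((q+1)/\alpha)$. If $n>2\gamma_4\ell$, the region $\{\vartheta:\beta_n(\vartheta)\le\eta\}$ covers $\theta$ with probability at least $1-\alpha$ for*
$$\eta=\frac{2q\ell}{\varepsilon\,(1-2\gamma_4\ell/n)}.\tag{6}$$

**Proof.** As in BGH, $K_\varepsilon(x)\ge\varepsilon x^2/2$ and (1) give $\beta_n(\theta)\le T_n/(2\varepsilon)$. With the choice (6), the right side of (5) at $u=2\varepsilon\eta$ equals $\alpha$. ◊

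## 4 Discussion

### 4.1 Comparison of the proofs

The symmetric case was already short, and we keep the argument of BGH, written with the projection $P$. The simplification concerns the general case, which no longer uses the symmetric one.

Several ingredients are classical. Bordering a matrix is the Schur complement device. The trace exponential was introduced as a Laplace transform by Ahlswede & Winter (2002), and replacing the summands one by one with deterministic matrices follows Tropp (2012). Part (i) of Lemma 1 below is Klein's inequality, and (7) is an infinitesimal form of the mean value trace inequality used by Mackey *et al.* (2014). Our contribution is to apply this method to the bordered matrix, and to obtain the replacement step from the quadratic identity (8).

To measure the saving, delete the border in Appendix A.2, that is, take $Y_i=-tZ_iZ_i'$ and $s=0$. With $H=(nt/a)I_q$ and $t=(1-1/a)/\gamma_4$, the same computation shows that the smallest eigenvalue of $S^{-1}S_n^2S^{-1}$ is at most $1/a$ with probability at most $q\,e^{-n(1-1/a)^2/(2\gamma_4)}$. This is just the second half of the two-step approach. Keeping the border costs one block multiplication and one more parameter, and gives the whole theorem.

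### 4.2 Non-asymptotic comparisons

Table 1 compares the threshold (6) with the values that BGH obtain by inverting (2).

| | $\gamma_4=3$, $n=50$ | $\gamma_4=3$, $n=200$ | $\gamma_4=5.4$, $n=50$ | $\gamma_4=5.4$, $n=200$ |
|---|---|---|---|---|
| BGH, Table 1 | 16.3 | 10.6 | 26.7 | 12.0 |
| Formula (6), rounded up | 9.4 | 6.6 | 17.0 | 7.2 |

Table 1: Thresholds $\eta$ at level 90%, for $q=1$ and $\varepsilon=1$.

Like (2), our bounds decay on the scale $u/q$. We do not recover the better dependence on $q$ given by $\chi^2$ comparisons such as that of Pinelis (1994).

## A Proofs of the main results

### A.1 Two bounds for the trace exponential

**Lemma 1** *Let $A$ and $Y$ be real symmetric matrices of the same size.*

*(i) We have $\operatorname{tr}\left[e^A(I+Y)\right]\le\operatorname{tr}e^{A+Y}$.*

*(ii) If $Y^2+kY\preceq skI$ for some $k\ge0$ and $0\le s\le1$, then*
$$\operatorname{tr}e^{A+Y}\le\operatorname{tr}\left[e^A\left(I+Y+(sk+k^2/2)I\right)\right].$$

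**Proof.** Write $B=A+xY$ and $g(x)=\operatorname{tr}e^{B}$. Duhamel's formula $\frac{d}{dx}e^B=\int_0^1e^{rB}Ye^{(1-r)B}dr$ gives $g'(x)=\operatorname{tr}(e^BY)$. In an orthonormal eigenbasis of $B$, with eigenvalues $\mu_j$, it also gives
$$g''(x)=\sum_{j,l}Y_{jl}^2\int_0^1e^{r\mu_j+(1-r)\mu_l}\,dr.$$
Each integral is at most $(e^{\mu_j}+e^{\mu_l})/2$, by convexity of the exponential. Hence
$$0\le g''(x)\le\operatorname{tr}(e^BY^2).\tag{7}$$
So $g$ is convex and $g(0)+g'(0)\le g(1)$, which is (i).

Under the assumption of (ii), each eigenvalue $y$ of $Y$ satisfies $y(y+k)\le sk$, and therefore $y\ge-(s+k)$. For $0\le x\le1$, the convexity of $g$ then gives
$$-g'(x)\le-g'(0)\le(s+k)g(0)\qquad\text{and}\qquad g(x)\le g(0)+xg'(x).$$
Using (7), $Y^2\preceq k(sI-Y)$ and $0\le1-sx\le1$, we obtain
$$g''(x)\le k\left[sg(x)-g'(x)\right]\le k\left[sg(0)-(1-sx)g'(x)\right]\le k(2s+k)\,g(0).$$
Taylor's formula yields $g(1)\le g(0)+g'(0)+(sk+k^2/2)g(0)$, which is (ii). ◊

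### A.2 Proof of Theorem 1

By (1), $T_n\le\|\mathbf 1\|^2=n$. This proves the final assertion.

**a)** Let $\sigma=(\sigma_1,\dots,\sigma_n)'$ be i.i.d. Rademacher signs, independent of the sample. Replacing $Z_i$ by $\sigma_iZ_i$ changes neither the law of the sample nor $V$. So $T_n$ has the law of $\|P\sigma\|^2=\sum_j(b_j'\sigma)^2$, where the $b_j$, at most $q$ in number, form an orthonormal basis of the range of $P$. For a fixed unit vector $b$ and $c>0$, Markov's inequality gives Hoeffding's bound
$$\Pr(|b'\sigma|\ge c)\le2e^{-c^2}Ee^{c\,b'\sigma}\le2e^{-c^2/2},$$
because $\cosh x\le e^{x^2/2}$. Condition on the sample, take $c^2=u/q$ and sum over $j$.

**b)** Replacing $Z_i$ by $S^{-1}Z_i$ does not change $P$, so we may assume $S^2=I_q$. Fix $s,t>0$ with $2qs+\gamma_4t\le1$; in particular $s\le1$. Define the symmetric matrices of size $q+1$
$$H=\begin{pmatrix}-su&0\\0&0\end{pmatrix},\qquad Y_i=\begin{pmatrix}0&\sqrt{st}\,Z_i'\\ \sqrt{st}\,Z_i&-t\,Z_iZ_i'\end{pmatrix},\qquad W=H+\sum_{i=1}^nY_i.$$

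*i) Reduction to a trace.* Let $\lambda$ attain the maximum in (1). The nonzero vector $w=(\sqrt t,\sqrt s\,\lambda')'$ satisfies $w'Ww=st\,(T_n-u)$. On the event $\{T_n\ge u\}$, the matrix $W$ therefore has a nonnegative eigenvalue, and $\operatorname{tr}e^W\ge1$. Thus
$$\Pr(T_n\ge u)\le E\operatorname{tr}e^W.$$

*ii) Replacement of the summands.* Put $k_i=t\|Z_i\|^2$. Block multiplication gives
$$Y_i^2+k_iY_i=st\begin{pmatrix}\|Z_i\|^2&0\\0&Z_iZ_i'\end{pmatrix}\preceq sk_iI.\tag{8}$$
Moreover,
$$EY_i=\operatorname{diag}(0,-tI_q)\qquad\text{and}\qquad E(sk_i+k_i^2/2)=\tfrac t2(2qs+\gamma_4t)\le\tfrac t2.$$
Set $G=\frac t2\operatorname{diag}(1,-I_q)$. For every fixed symmetric $A$, parts (ii) and (i) of Lemma 1 give in turn
$$E\operatorname{tr}e^{A+Y_i}\le\operatorname{tr}\left[e^A(I+G)\right]\le\operatorname{tr}e^{A+G}.$$
By independence, we may replace $Y_1,\dots,Y_n$ by $G$ one at a time, conditioning on the others. This gives
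$$\Pr(T_n\ge u)\le\operatorname{tr}e^{H+nG}=e^{nt/2-su}+q\,e^{-nt/2}.\tag{9}$$

*iii) Choice of $s$ and $t$.* Taking $su=nt=(2q/u+\gamma_4/n)^{-1}$ gives (5). For (4), put
$$m_1=\frac{u}{2q(1+a)},\qquad m_2=\frac n{2\gamma_4}\Big(1-\frac1a\Big)^2,$$
and take $su=2m_1$ and $nt=2\min(m_1,m_2)$. This choice is admissible, because
$$2qs+\gamma_4t\le\frac2{a+1}+\frac{(a-1)^2}{a^2}\le\frac2{a+1}+\frac{(a-1)^2}{a^2-1}=1.$$
The right side of (9) is then at most $e^{-m_1}+qe^{-\min(m_1,m_2)}\le(q+1)e^{-m_1}+qe^{-m_2}$.

**c)** It only remains to compare constants. Since a probability is at most one, the last term of (4) may be replaced by
$$\min(1,qe^{-m_2})\le(qe^{-m_2})^{2/(q+1)}.$$
As $q+1\le2qe$, this proves (2) for every $D\ge D_0:=q^{2/(q+1)}$.

If $q=1$, then $D_0=D_1=D_2=1$. Let $q\ge2$. Using $\tilde q+\frac2{q+1}=1$, $2^{2/(q+1)}\le4^{\tilde q}$ and $e^2\pi^2>72$, we get
$$C(q)=\Big(\frac{q+1}2\Big)^{\frac2{q+1}}\Big(\frac{4e^2\pi^2(q+1)}{(q-1)^3}\Big)^{\tilde q}\ge D_0\Big(\frac{72}{q^2}\Big)^{\tilde q}.$$
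Hence $D_2\ge D_0$ for $n>q$, and $D_1\ge D_0$ when $\gamma_4\le72n^3/q^2$.

If instead $\gamma_4>72n^3/q^2$, then $n/(\gamma_4(q+1))<1/216$. With $D=D_1$, the second term of (2) is then at least $D_1e^{-1/216}$, which exceeds one when $D_1\ge1.005$. ◊

### A.3 Proof of Proposition 1

(i) By (1), $T_n=n$ exactly when all the signs agree.

(ii) Let $\xi$ be a Bernoulli variable with parameter $0<p\le1/2$, standardized to mean $0$ and variance $1$. Let $Z_1=(\xi,N')'$, where $N$ is an independent standard gaussian vector in $\mathbb R^{q-1}$. Then $S^2=I_q$ and
$$\gamma_4=\frac1{p(1-p)}+q^2+2q-6.$$
For large $n$, choose $p$ so that $\gamma_4=(C(q)/\kappa)^{1/\tilde q}n^3$. Then $D_1=\kappa$ and $p=O(n^{-3})$.

With probability at least $(1-p)^n$, the first column of $\mathbf Z$ is a nonzero multiple of $\mathbf 1$, in which case $T_n=n$ by (1). Thus $\Pr(T_n\ge n)\to1$ as $n\to\infty$. On the other hand, taking $a=2$, the right side of (2) at $u=n$ is at most $2qe^{1-n/(6q)}+\kappa$, which tends to $\kappa<1$. ◊
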